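# Lipschitz Learning on Sparse Random Graphs via Multiscale Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based semi-supervised learning is usually run with a fixed number of neighbours per point, whereas the convergence rates known for Lipschitz learning require degrees that grow with the sample size. We prove that this growth is unnecessary. For $n$ samples on the $d$-dimensional torus, Lipschitz learning converges uniformly to an absolutely minimal Lipschitz extension on $k$-nearest-neighbour graphs for every constant $k\ge k_0(d)$. For uniform data, it also converges on radius graphs of any constant mean degree above the percolation threshold. Up to logarithms, the error is $n^{-1/(5d)}$ for uniform data and $n^{-1/(6d)}$ for Lipschitz densities. The best earlier rate, $n^{-1/(9d)}$, required at least logarithmic degrees. The proof combines first-passage estimates with a comparison principle that adapts its scale to the local slope.

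## 1 Introduction

Consider a data set in which a few points are labelled, and suppose we predict the remaining labels by interpolating along a neighbourhood graph. To know what such a method learns, we need its limit as the number of unlabelled points grows, together with an error bound. The usual analysis averages over each neighbourhood to recover a differential operator, so it needs large neighbourhoods. In applications, however, the number of neighbours is typically fixed. Each neighbourhood then stays random however many points are collected, and the graph need not even be connected. Any guarantee in this regime has to come from the large-scale geometry of the graph.

**Lipschitz Learning.** Laplacian interpolation degenerates when labels are scarce (Nadler et al., 2009). Lipschitz learning (Kyng et al., 2015) instead minimises the largest slope across an edge, then the second largest, and so on. Its continuum counterpart is the absolutely minimal Lipschitz extension (AMLE).

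**Previous Work.** Le Gruyer (2007) proved qualitative convergence on networks whose metrics approximate that of the underlying space. For *random samples*, Calder (2019) proved consistency on the torus at large bandwidths, and Roith and Bungert (2023) proved Γ-convergence of the Lipschitz constant. Bungert, Calder and Roith (2023) obtained rates for bandwidths much larger than the connectivity scale $(\log n/n)^{1/d}$. The closest result is that of Bungert, Calder and Roith (2024), who use first-passage percolation to reach the connectivity scale itself. They obtain the rate $n^{-1/(9d)}$, up to logarithms, for uniform data and Euclidean edge lengths.

For *nearest-neighbour graphs* with growing $k$, Alamgir and von Luxburg (2012) identified the limit of the graph distance, and Flores et al. (2022) showed that the operator of Lipschitz learning is sensitive to the density. At *constant mean degree*, radius graphs have been studied through their distances (Yao et al., 2011) and their linear Laplacian (Armstrong and Venkatraman, 2023). We know of no rate for Lipschitz learning in this regime, and of no consistency theorem for constant $k$.

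**Contributions.**

- We show that minimal extensions are stable under distortion of the metric. A relative error $\varepsilon$ and an additive error $a$ change the extension by $O(\varepsilon^{1/2}+a^{1/3})$, up to a logarithm (Theorem 1). No smoothness or lower bound on the slope is assumed.
- We prove consistency on nearest-neighbour graphs of bounded degree, for a general class of weights and non-uniform data. On radius graphs we prove it throughout the supercritical regime (Theorem 2).
- The same theorem covers logarithmic degrees, where it improves the exponent for uniform data from $1/(9d)$ to $1/(5d)$. It holds simultaneously for all labelled sets and all Lipschitz labels.

### 1.1 Preliminaries

**Notation.** Throughout, $d\ge2$ and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We write $|x-y|$ for Euclidean or torus distance, and $d_G$ for the path metric of a graph with edge lengths $\ell$. Balls are closed unless stated otherwise.

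We write $s\lesssim t$ if $s\le(\log n)^Ct$ for all large $n$, where $C$ depends only on the fixed parameters of the model. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$. Our estimates are uniform in the points involved, so we may intersect polynomially many such events.

**Minimal Extensions.** Let $G$ be a finite connected graph with positive lengths and labels on a nonempty set of vertices. Its *lex-minimiser* is the unique extension $v$ that satisfies, at each unlabelled vertex $x$,

$$\max_{y\sim x}\frac{v(y)-v(x)}{\ell(x,y)}=\max_{y\sim x}\frac{v(x)-v(y)}{\ell(x,y)}.\tag{1}$$

It lies between the extreme labels and has the same $d_G$-Lipschitz constant as the labels. Changing each label by at most $t$ changes $v$ by at most $t$ (Kyng et al., 2015). Multiplying all lengths by a constant leaves $v$ unchanged.

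Let $(X,d_X)$ be a compact geodesic space with Lipschitz labels on a nonempty closed set $\Gamma$. The *AMLE* is the unique Lipschitz extension $u$ whose Lipschitz constant on each open $U\subseteq X\setminus\Gamma$ equals that on $\partial U$ (Peres et al., 2009). It too preserves the Lipschitz constant and lies between the extreme labels. It satisfies comparison with distance functions (Champion and De Pascale, 2007). Applied to a punctured ball, this gives

$$\max_{d_X(x,z)\le t}u(z)-u(x)\ \ge\ \frac tr\Big(\max_{d_X(x,z)\le r}u(z)-u(x)\Big),\qquad 0<r\le t<d_X(x,\Gamma),\tag{2}$$

and the same holds for $-u$.

**Concentration and Percolation.** Besides Chernoff bounds, we use three known results.

- **(P1)** (Talagrand, 1995, convex distance inequality.) Let $\mathcal A,\mathcal B$ be events in a finite product of probability spaces. Suppose each $\omega\in\mathcal A$ has a set of at most $M$ coordinates such that every $\omega'\in\mathcal B$ differs from $\omega$ in at least $t$ of them. Then $\mathbb P(\mathcal A)\mathbb P(\mathcal B)\le e^{-t^2/(4M)}$.
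- **(P2)** (Penrose and Pisztora, 1996; Penrose, 2003, Chapter 10.) Join the points of a Poisson process of intensity $\lambda$ that are at distance at most $1$, and let $\lambda_c$ be the critical intensity for percolation. Fix $\lambda>\lambda_c$ and $\theta\in(0,1)$. With probability $1-e^{-\Omega(t)}$, the graph induced on a cube of side $t$ has a *crossing* component, which comes within distance $1$ of every face, and all other components have $\ell_\infty$-diameter at most $\theta t$.
- **(P3)** (Kesten, 1986; Timár, 2013.) Call sites of $\mathbb Z^d$ *$*$-adjacent* if their $\ell_\infty$-distance is $1$. For a finite $*$-connected set $K$, let $\partial K$ consist of the sites $*$-adjacent to $K$ in the infinite nearest-neighbour component of $\mathbb Z^d\setminus K$. Then $\partial K$ is nearest-neighbour connected.

## 2 Lipschitz Learning with Few Neighbours

Draw $n$ independent points from a positive Lipschitz density $\rho$ on $\mathbb T^d$.

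**Definition 1 (Sample Graph).** Each sample point $x$ has a radius $h_x$. In the *nearest-neighbour model*, $h_x$ is the distance to the $k$-th nearest other point. In the *radius model*, $h_x=h$. Distinct points are adjacent if $|x-y|\le\max(h_x,h_y)$, and the edge has length

$$\ell(x,y)=|x-y|^\beta\,\psi\Big(\frac{|x-y|}{h_x},\frac{|x-y|}{h_y}\Big).$$

Here $\beta\in[0,1]$ is fixed, and $\psi$ is a fixed symmetric measurable function with values in a bounded interval $[1,A]$. We denote the largest component by $G_n$ and its vertex set by $V_n$.

The edge weights are $1/\ell$. The case $\beta=0$ includes unweighted graphs and self-tuning Gaussian weights. The case $\beta=1$, $\psi=1$ gives Euclidean lengths.

**Assumption 1.** For some fixed $q\ge1$, one of the following holds.

- **(K)** We use the nearest-neighbour model with $k_0\le k\le(\log n)^q$. The constant $k_0$ depends only on $d$ and is chosen in Section 5.
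- **(R)** We use the radius model with $\rho\equiv1$. The quantity $\lambda=nh^d$ is either a constant larger than $\lambda_c$, or tends to infinity with $\lambda\le(\log n)^q$.

**Definition 2 (Limit Metric).** Let $d_\rho$ be the geodesic metric on $\mathbb T^d$ with line element $\rho(x)^{(1-\beta)/d}|dx|$.

**Problem 1.** Under Assumption 1, decide whether the lex-minimiser on $G_n$ converges uniformly to the AMLE in $(\mathbb T^d,d_\rho)$, and bound the error.

## 3 Stability of Minimal Extensions

We first determine how accurately a graph must reproduce distances in order to reproduce the extension. This section is deterministic.

**Assumption 2.** The space $(X,d_X)$ is compact and geodesic, with diameter $\Delta$. The graph $G$ is finite and connected, with vertex set $V\subseteq X$. For positive numbers $\varepsilon,a,L,\zeta,H$:

1. Every point of $X$ is within $a$ of $V$, every edge has length at most $a$, and $|d_G-d_X|\le\varepsilon d_X+a$ on $V\times V$.
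2. The nonempty sets $\Gamma\subseteq X$ (closed) and $\Gamma_G\subseteq V$ are at Hausdorff distance at most $\zeta$.
3. The function $g:X\to[0,1]$ is $L$-Lipschitz for $d_X$, and $g|_V$ is $L$-Lipschitz for $d_G$.
4. We have $\varepsilon\le H^2$, $La\le H^3$, $5L\zeta\le H$ and $H\le1/320$.

Let $u$ be the AMLE of $g|_\Gamma$, and let $v$ be the lex-minimiser of $g|_{\Gamma_G}$. For $x\in V$ and $f:V\to\mathbb R$, put

$$B(x,r)=\{y\in V:d_X(x,y)\le r\},\qquad f^r(x)=\max_{B(x,r)}f.$$

We start with an approximate form of the lemma of Armstrong and Smart (2010) on maxima over balls. Bungert et al. (2023) also use an inequality of this kind, and absorb its error by passing to a strict subsolution. We do the same, using

$$\Phi(t)=t+160Ht^2,\qquad 1\le\Phi'\le2\ \text{ on }[0,1].$$

**Lemma 1.** Under Assumption 2, let $f\in\{u,1-u,v,1-v\}$ and $F=\Phi\circ f$. Suppose that $r\ge H/(5L)$, that $B(x,3r)\cap\Gamma_G=\emptyset$, and that $F^r(x)-F(x)\ge H$. Then some $y\in B(x,r)$ satisfies

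$$F^r(y)-F^r(x)>F^r(x)-F(x).$$

*Proof.* Put $s=f^r(x)-f(x)$. Then $s\ge H/2$, $a\le5H^2r$ and $\zeta\le r$. We first find a vertex $z$ with

$$d_X(x,z)\le2r-2a,\qquad f(z)-f(x)\ge(2-36H^2)s.\tag{3}$$

Suppose $f\in\{u,1-u\}$. Since $d_X(x,\Gamma)>2r$, we can apply (2) with $t=2r-3a$. Move the resulting maximiser to a vertex $z$ within distance $a$. This gives $f(z)-f(x)\ge(2-15H^2)s-H^3$, which implies (3).

Suppose $f\in\{v,1-v\}$. Set

$$r'=(1+\varepsilon)r+a,\qquad t=2(1-\varepsilon)r-4a\ge r',\qquad \alpha=s/r'.$$

Let $K=\{z\ne x:d_G(x,z)\le t+a\}$. Every $z\in K$ satisfies $d_X(x,z)\le(t+2a)/(1-\varepsilon)\le2r-2a$, and so is unlabelled. Choose $z\in K$ to maximise

$$\varphi(z)=f(z)-f(x)-\alpha\, d_G(x,z),$$

breaking ties in favour of larger $f$. The vertex attaining $f^r(x)$ is within graph distance $r'$ of $x$, so $\varphi(z)\ge0=\varphi(x)$.

Let $z^-$ precede $z$ on a shortest path from $x$. Then $\varphi(z^-)\le\varphi(z)$, which means $f(z)-f(z^-)\ge\alpha\,\ell(z^-,z)$. By (1), some neighbour $z^+$ has $f(z^+)-f(z)\ge\alpha\,\ell(z,z^+)$. Hence $\varphi(z^+)\ge\varphi(z)$ and $f(z^+)>f(z)>f(x)$. By the choice of $z$ we have $z^+\notin K$, which forces $d_G(x,z)>t$. Therefore

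$$f(z)-f(x)\ge\frac{t}{r'}\,s\ge\frac{2-22H^2}{1+6H^2}\,s\ge(2-34H^2)s,$$

and (3) holds again.

Now let $y$ be a vertex within $a$ of the midpoint of a geodesic from $x$ to $z$. Then $y\in B(x,r)$ and $z\in B(y,r)$, so $f^r(y)-f^r(x)\ge(1-36H^2)s$. With $c=\Phi'(f^r(x))\le 2$, convexity gives

$$F^r(y)-F^r(x)\ge cs-72H^2s.$$

On the other hand, $F^r(x)-F(x)=cs-160Hs^2\le cs-80H^2s$. ∎

Lemma 1 is useful only where the function rises by $H$ within distance $r$, so no single radius suits both flat and steep regions. We therefore keep the rise $H$ fixed and vary the radius. At each radius we follow the error until we reach either a label or a steeper region, where the radius can be halved.

**Theorem 1 (Metric Stability).** Under Assumption 2, for an absolute constant $C$,

$$\max_V|v-u|\le C\,H\log(2+L\Delta/H).$$

*Proof.* We bound $v-u$. Exchanging $u$ and $v$ gives the other direction. Let $F_1=\Phi\circ v$, $F_2=\Phi\circ(1-u)$ and $S=F_1+F_2$. Then

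$$0\le S-(1+v-u)\le320H,\qquad |F_i(x)-F_i(y)|\le2L\big(2d_X(x,y)+a\big).\tag{4}$$

Call a vertex $x$

- *$r$-steep* if $F_i^r(x)-F_i(x)\ge H$ for some $i$;
- *$r$-calm* if $|F_i(y)-F_i(x)|\le12H$ for both $i$ and all $y\in B(x,3r)$.

Put $r_j=2^jH/(10L)$, and let $M_j$ be the maximum of $S$ over $\Gamma_G$ and the $r_j$-steep vertices. By (4), no vertex is $r_0$-steep. On $\Gamma_G$ we have $|v-u|\le2L\zeta\le H$. Thus $M_0\le1+321H$.

Fix $j\ge1$ and write $r=r_j$. Note that $r\ge H/(5L)$ and $a\le r/12$.

*Step 1: if $x$ is not $r$-calm, then $S(x)\le M_{j-1}+26H$.* Take a geodesic from $x$ to a vertex that violates calmness. Mark points along it at spacing at most $a$, and replace each interior mark by a vertex within distance $a$. By (4), each $F_i$ changes by at most $14La\le H$ between consecutive vertices of this chain.

Stop the chain as soon as some $F_i$ differs from $F_i(x)$ by more than $12H$. Every vertex $z$ of the stopped chain has $S(z)\ge S(x)-26H$. Traverse the stopped chain in hops that advance between $r/4$ and $r/4+a$ along the geodesic, the last hop possibly being shorter. There are at most $12$ hops, each of $d_X$-length at most $r/4+3a\le r/2$. On one of them $F_i$ changes by more than $H$. The endpoint of this hop with smaller $F_i$ is $r/2$-steep, which proves the claim.

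*Step 2: $M_j\le M_{j-1}+74H$.* By Step 1, it suffices to bound $S(x_0)$ when $x_0$ is both $r$-steep and $r$-calm. Among all such vertices, let $x$ maximise $\widehat S=F_1^r+F_2^r$. Then

$$S(x_0)\le\widehat S(x_0)\le\widehat S(x)\le S(x)+24H.\tag{5}$$

If $B(x,3r)$ meets $\Gamma_G$, calmness gives $S(x)\le M_{j-1}+24H$, and we are done.

Otherwise, write $s_i=F_i^r(x)-F_i(x)$, and suppose $s_1\ge s_2$, the other case being symmetric. Then $s_1\ge H$, and Lemma 1 gives $y\in B(x,r)$ with $F_1^r(y)>F_1^r(x)+s_1$. Since $x\in B(y,r)$, we also have $F_2^r(y)\ge F_2^r(x)-s_2$. Hence $\widehat S(y)>\widehat S(x)$. Moreover $y$ is $r$-steep, because

$$F_1^r(y)-F_1(y)\ge F_1^r(y)-F_1^r(x)>H.$$

By the choice of $x$, the vertex $y$ is not $r$-calm. Calmness of $x$ and Step 1 give $S(x)\le S(y)+24H\le M_{j-1}+50H$. Together with (5), this proves the claim.

*Step 3: conclusion.* Let $J\ge1$ be minimal with $r_J\ge\Delta$. An $r_J$-calm vertex has $S\le M_0+24H$, and every other vertex has $S\le M_{J-1}+26H$. Thus $S\le M_0+74JH$ on $V$. By (4), $v-u\le(321+74J)H$. ∎

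## 4 Consistency through First-Passage Estimates

**Proposed approach.** It remains to verify Assumption 2 for $G_n$. We do so at an intermediate scale, large enough for distances to concentrate and small enough for the density to be nearly constant. Concentration follows Talagrand's (1995) treatment of first-passage percolation. Rotation invariance then makes typical distances almost linear, an idea used by Howard and Newman (2001). Adding a point to a nearest-neighbour graph can destroy edges, so we argue by rerouting paths and never use monotonicity in the point set.

We dilate space by $N=n^{1/d}$, and set

$$b=(\log n)^{q+3},\qquad (R,\gamma)=\begin{cases}(N^{4/5},\,1/5)&\text{if }\rho\equiv1,\\ (N^{2/3},\,1/6)&\text{otherwise.}\end{cases}$$

Let $Q\subset\mathbb R^d$ be the ball of radius $N^{9/10}$ about the origin. Definition 1 applies to locally finite configurations $\omega\subset\mathbb R^d$, with radius $\lambda^{1/d}$ in case (R). A vertex is a *core vertex* if its component has Euclidean diameter at least $b$. A *cell* is a unit cube of the integer grid.

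**Definition 3 (Regularity).** A configuration is *regular* if:

- **(R1)** every vertex $x\in2Q$ has $h_x\le b$, and all its edges have Euclidean length at most $b$;
- **(R2)** every ball of radius $b$ centred in $2Q$ contains a core vertex;
- **(R3)** core vertices in $2Q$ at Euclidean distance at most $3b$ are at graph distance at most $b^{d+2}$;
- **(R4)** every cell meeting $2Q$ contains at most $\log^2n$ points.

**Proposition 1.** Under Assumption 1, suppose $\omega\cap3Q$ is a Poisson process with intensity in $[1/2,2]$, equal to $1$ in case (R). Then $\omega$ is regular w.o.p.

We prove this in Section 5. In a regular configuration, chaining (R2) and (R3) along a segment gives

$$d_G(x,y)\lesssim1+|x-y|\qquad\text{for core vertices }x,y\in Q.\tag{6}$$

Since $\beta\le1$, property (R1) gives

$$|x-y|/b\le\ell(x,y)\le Ab\qquad\text{for edges with an endpoint in }2Q.\tag{7}$$

### 4.1 Graph Distances

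For $|y|\le3R$, let $T_y(\omega)$ be the graph distance between the core vertices nearest to $0$ and to $y$. We set it to zero if it is undefined or infinite, which does not happen when $\omega$ is regular.

**Lemma 2 (Rerouting).** There is $\Lambda\lesssim1$ with the following property. For every regular $\omega$ and $|y|\le3R$, there is a set $I$ of at most $\Lambda R$ cells, all within $\Lambda R$ of the origin, such that every regular $\omega'$ satisfies

$$T_y(\omega')\le T_y(\omega)+\Lambda(1+D).$$

Here $D$ is the number of cells of $I$ in which $\omega$ and $\omega'$ differ.

*Proof.* By (6) and (7), a path $\pi$ realising $T_y(\omega)$ has Euclidean length $\lesssim R$. In particular it stays in $Q/2$. Let $I$ consist of the cells within distance $3b$ of a vertex of $\pi$. This set has the required size and location.

Call a vertex $x$ of $\pi$ *clean* if no cell in which the configurations differ is within $3b$ of it. By (R1), all edges of $\omega$ at vertices within $b$ of a clean vertex are also edges of $\omega'$, with the same lengths.

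A clean vertex $x$ is therefore a core vertex of $\omega'$. Indeed, either its component in $\omega$ lies within distance $b$ of $x$ and survives entirely, or a path from $x$ to a vertex farther than $b$ survives.

Add to the two ends of $\pi$ the core vertices of $\omega'$ nearest to $0$ and $y$, and declare these clean. Consecutive terms of this sequence are within $2b$ of each other. We traverse it in $\omega'$ as follows.

If the current term and the next are both clean, we use the edge of $\pi$ between them. At the two ends we use (6) instead, at cost $\lesssim1$.

If the next term is not clean, choose a differing cell within $3b$ of it, and skip to the last vertex of $\pi$ within $3b$ of that cell. Repeat until the next term is clean. If this uses $t$ cells, the clean terms before and after the skips are at Euclidean distance $O(tb)$. By (6), they are joined in $\omega'$ at cost $\lesssim t$. No cell is used twice, so the total additional cost is $\lesssim1+D$. ∎

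**Lemma 3.** Let $\omega_0$ be a Poisson process of unit intensity on $\mathbb R^d$. There is a deterministic $\mu=\mu_n$, with $1\lesssim\mu\lesssim1$, such that for each $|y|\le R$, w.o.p.,

$$\big|T_y(\omega_0)-\mu|y|\big|\lesssim\sqrt R.$$

*Proof.* By rotation invariance, the least median of $T_y$ depends only on $|y|$. Call it $m(|y|)$.

*Concentration.* Take as independent coordinates the configurations in the cells meeting $3Q$, together with one coordinate for the rest of space. Put $s=\Lambda(1+2\sqrt{\Lambda R}\log n)$. For any $t$, Lemma 2 and (P1) give

$$\mathbb P(\text{regular},\,T_y\le t)\;\mathbb P(\text{regular},\,T_y\ge t+s)\le e^{-\log^2n}.$$

Apply this with $t=m(|y|)$ and with $t=m(|y|)-s$. In each case one factor is at least $1/3$, by Proposition 1. Hence $|T_y-m(|y|)|\lesssim\sqrt R$ w.o.p., for each $|y|\le3R$.

Together with (6), this shows that $|m(t)-m(t')|\lesssim\sqrt R+|t-t'|$ on $[0,3R]$. Now use translation invariance, a union bound over pairs of integer points in $Q$, and (6). We obtain, w.o.p.,

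$$\big|d_G(x,x')-m(|x-x'|)\big|\lesssim\sqrt R\tag{8}$$

for all core vertices $x,x'\in Q/2$ with $|x-x'|\le2R$.

*Linearity.* Fix a regular configuration satisfying (8), and let $t,t'\ge0$ with $t+t'\le R$. Apply the triangle inequality to core vertices near $0$, $te_1$ and $(t+t')e_1$. This gives $m(t+t')-m(t)-m(t')\lesssim\sqrt R$.

For the reverse inequality, take a shortest path between the core vertices $x,x'$ nearest to $0$ and $(t+t')e_1$. It stays in $Q/2$. Let $z$ be its first vertex at distance at least $t$ from $x$. Let $z'$ be the first vertex from $z$ onwards at distance at least $t'$ from $z$. In either case use $x'$ if there is no such vertex.

By (R1), $|x-z|$ is within $3b$ of $t$, and $|z-z'|$ is within $3b$ of $t'$. Since $d_G(x,x')\ge d_G(x,z)+d_G(z,z')$, estimate (8) gives the reverse inequality. Thus, for some $E\lesssim\sqrt R$,

$$|m(t+t')-m(t)-m(t')|\le E.$$

Put $\mu=m(R)/R$ and $\varphi(t)=m(t)-\mu t$. Bounds (6) and (7) show that $1\lesssim\mu\lesssim1$ and that $W=\sup_{[0,R]}|\varphi|$ is finite. For $t\le R/2$, comparison with $\varphi(2t)$ gives $|\varphi(t)|\le(W+E)/2$. For $t>R/2$, the identity $\varphi(R)=0$ gives $|\varphi(t)|\le|\varphi(R-t)|+E$. Hence $W\le(W+E)/2+E$, that is, $W\le3E$. ∎

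We now return to the sample on the torus.

**Proposition 2 (Metric Approximation).** Under Assumption 1, multiply all edge lengths by a suitable deterministic constant depending on $n$. Then the following hold w.o.p. The covering radius of $V_n$ in $\mathbb T^d$ and all edge lengths of $G_n$ are $\lesssim1/N$. Moreover, for all $x,y\in V_n$, we have $|x-y|\lesssim d_{G_n}(x,y)$ and

$$|d_{G_n}(x,y)-d_\rho(x,y)|\lesssim\frac{d_\rho(x,y)}{\sqrt R}+\frac{\sqrt R}{N}.\tag{9}$$

*Proof.* We may replace the sample by a Poisson process of intensity $n\rho$. This process has exactly $n$ points with probability $\Omega(n^{-1/2})$, so conditioning on that event preserves overwhelming probability. We work on the torus dilated by $N$, and write $\tilde d$ for the dilated metric $d_\rho$.

*Charts.* Fix a $1$-dense net of $O(n)$ points. For a net point $p$, put $\sigma=\rho(p/N)^{1/d}$. Lift the sample periodically to $\mathbb R^d$, move $p$ to the origin, and dilate by $\sigma$. We call the result $\omega$ the *chart* at $p$. On $3Q$ it is a Poisson process of intensity

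$$\iota(z)=\frac{\rho((p+z/\sigma)/N)}{\rho(p/N)}=1+O(|z|/N).$$

By Proposition 1, all charts are regular w.o.p. The graph of each chart is then the periodic lift of the sample graph, with lengths multiplied by $\sigma^\beta$. This uses scale invariance in case (K), and $\sigma=1$ in case (R).

Call a sample point *large* if its component has diameter at least $b^2$. Large points are core vertices in every chart. Conversely, (R2) and (6) show that the core vertices in $Q$ are mutually connected and large. Neighbouring charts share such vertices, so the large points form one component, with covering radius $\lesssim1$. By (R4), every other component has $\lesssim1$ vertices. The large points are therefore exactly $V_n$.

By (6) and (7), a shortest path between points of $V_n$ at distance $O(R)$ has Euclidean length $\lesssim R$. Such distances can thus be computed in a chart.

*Removing the inhomogeneity.* Take a unit Poisson process on $\mathbb R^d\times[0,\infty)$. Realise $\omega_0$ as the points of height at most $1$, and $\omega\cap3Q$ as the points over $3Q$ of height at most $\iota(z)$.

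Given $\omega_0$, the process $\omega\cap3Q$ arises by independent deletions with probabilities $(1-\iota)_+$ and Poisson insertions of intensity $(\iota-1)_+$. Given $\omega$, the process $\omega_0\cap3Q$ arises in the same way, with deletion probabilities $(1-1/\iota)_+$ and insertion intensity $(1-\iota)_+$.

Condition on either configuration, assume it is regular, and take its set $I$ from Lemma 2. On $I$ the above rates are $\lesssim R/N$, and they vanish if $\rho\equiv1$. By (R4), the expected number of changes in $I$ is zero if $\rho\equiv1$, and is $\lesssim R^2/N=\sqrt R$ otherwise. A Chernoff bound gives $D\lesssim\sqrt R$ w.o.p. Applying Lemma 2 in both directions yields $|T_y(\omega)-T_y(\omega_0)|\lesssim\sqrt R$ w.o.p.

Combine this with Lemma 3, take a union bound over pairs of net points, and use (6). For a small constant $c>0$ and all $x,y\in V_n$ with $\tilde d(x,y)\le2cR$, we obtain

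$$\big|d_G(x,y)-\mu\sigma^{1-\beta}|x-y|\big|\lesssim\sqrt R,$$

where $\sigma$ belongs to the net point nearest to $x$. Since $\rho$ is positive and Lipschitz, $\sigma^{1-\beta}|x-y|$ differs from $\tilde d(x,y)$ by $O(R^2/N)$. The two are equal if $\rho\equiv1$. Hence, for some $E\lesssim\sqrt R$,

$$|d_G(x,y)/\mu-\tilde d(x,y)|\le E\qquad\text{whenever }\tilde d(x,y)\le2cR.\tag{10}$$

*Long distances.* Split a $\tilde d$-geodesic from $x$ to $y$ into at most $1+\tilde d(x,y)/(cR)$ pieces of length at most $cR$. Move the division points to nearby vertices of $V_n$, and sum (10). This gives

$$d_G(x,y)/\mu-\tilde d(x,y)\lesssim\tilde d(x,y)/\sqrt R+\sqrt R.$$

In the other direction, cut a shortest graph path each time it first reaches $\tilde d$-distance at least $cR$ from the previous cut. Estimate (10) applies to every piece. All pieces but the last have relative error at most $E/(cR)$, so

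$$d_G(x,y)/\mu\ge\Big(1-\frac{E}{cR}\Big)\tilde d(x,y)-E.$$

Dividing the edge lengths of the dilated graph by $\mu N$ gives (9). The remaining assertions follow from (7) and $1\lesssim\mu\lesssim1$. ∎

### 4.2 Convergence of the Learned Function

We can now answer Problem 1.

**Theorem 2 (Consistency on Sparse Graphs).** Let Assumption 1 hold, and let $\gamma=1/5$ if $\rho\equiv1$ and $\gamma=1/6$ otherwise. There is a constant $C$ such that, w.o.p., the following holds simultaneously for

- every nonempty closed set $\Gamma\subseteq\mathbb T^d$,
- every nonempty set $\Gamma_n\subseteq V_n$ within Hausdorff distance $n^{-\gamma/d}$ of $\Gamma$, and
- every $1$-Lipschitz function $g:\mathbb T^d\to[0,1]$.

The lex-minimiser $v_n$ of $g|_{\Gamma_n}$ on $G_n$ and the AMLE $u$ of $g|_\Gamma$ in $(\mathbb T^d,d_\rho)$ satisfy

$$\max_{V_n}|v_n-u|\le(\log n)^C\,n^{-\gamma/d}.$$

*Proof.* The event in Proposition 2 does not involve the labels, and rescaling lengths does not change $v_n$. On this event, items 1–3 of Assumption 2 hold for $X=(\mathbb T^d,d_\rho)$ with

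$$\varepsilon\lesssim R^{-1/2},\qquad a\lesssim R^{1/2}/N,\qquad L\lesssim1,\qquad \zeta\lesssim N^{-\gamma}.$$

For both choices of $(R,\gamma)$ we have $R^{-1/2}=N^{-2\gamma}$ and $R^{1/2}/N\le N^{-3\gamma}$. Item 4 therefore holds with $H=(\log n)^{C'}N^{-\gamma}$, for a suitable $C'$ and large $n$. Theorem 1 gives the result. ∎

**Remark.** Any Lipschitz $g$ can be brought into this form by an affine change of its values. Taking $\Gamma$ to be the complement of a domain gives the Dirichlet problem on that domain. Taking $\Gamma$ finite gives learning from finitely many labels.

## 5 Considerations on Connectivity

The lower bounds on $k$ and $\lambda$ enter only through Proposition 1, which we now prove. The argument for large $k$ routes paths around clusters of atypical blocks, as in Antal and Pisztora (1996).

*Proof of Proposition 1.* Property (R4) follows from a Chernoff bound. Property (R1) is immediate in case (R).

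In case (K), the open ball of radius $h_x$ about $x$ contains at most $k$ points. It follows that:

> $(\ast)$ If an edge has Euclidean length more than $t$, then each point of its segment lies in the closure of an open ball of radius $t/2$ containing at most $k$ points.

W.o.p., every open ball of radius $b/2$ centred within $b$ of $2Q$ contains more than $k$ points. This follows from Chernoff bounds on a grid of side $b/(4d)$. Together with $(\ast)$, it proves (R1).

It remains to prove (R2), and to show that core vertices in $2Q$ at distance at most $3b$ are connected inside a ball of radius $O(b)$. A simple path in such a ball has length $O(Ab^{d+1}\log^2n)\le b^{d+2}$, which gives (R3). Here we use that the proofs of (R1) and (R4) apply equally within distance $O(b)$ of $2Q$.

*Case 1: constant $\lambda>\lambda_c$.* Apply (P2), after rescaling, to the cubes of sides $20b$ and $b/(2d)$ centred at integer points within $\sqrt d$ of $2Q$. W.o.p. each has a crossing component, and all other components of the larger cubes have $\ell_\infty$-diameter at most $b/(10d)$.

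The crossing component of a small cube then belongs to that of the concentric large cube, which gives (R2). A core vertex starts a path of diameter at least $b/2$ that stays within distance $2b$ of it. So two core vertices at distance at most $3b$ both lie in the crossing component of one large cube.

*Case 2: $k\ge k_0$, or $\lambda\to\infty$.* Let $C_1=(4\sqrt d+2)^d$. Tile space by *small cubes* of side $w$, where

$$w^d=\frac{k}{4C_1}\ \text{ in case (K)},\qquad w=\frac{\lambda^{1/d}}{2\sqrt d}\ \text{ in case (R)}.$$

Group these into closed *blocks* of side $\kappa w$. The integer $\kappa=\kappa(d)\ge4\sqrt d+2$ is chosen so that every open ball of radius $\kappa w/2$ contains more than $16C_1$ small cubes. A block is *good* if every small cube in the $5^d$ blocks around it contains between $w^d/4$ and $4w^d$ points. Good blocks have two properties.

1. *The points in the $3^d$ blocks around a good block are connected within those blocks.* In case (K), a ball of radius $2\sqrt d\,w$ about such a point contains at most $4C_1w^d=k$ points. So in both models, points in equal or touching small cubes are adjacent.
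2. *An edge whose segment meets a good block has both endpoints in those $3^d$ blocks.* Indeed, its Euclidean length is at most $\kappa w$. In case (K) this follows from $(\ast)$ and the choice of $\kappa$, and in case (R) it is immediate.

Declare a block good also if its $5^d$-neighbourhood is not contained in $3Q$. No path constructed below comes near these blocks.

A block is bad with probability at most $2(5\kappa)^de^{-cw^d}$, for an absolute $c>0$. Any $j$ blocks include at least $j/9^d$ whose $5^d$-neighbourhoods have disjoint interiors. The number of $*$-connected sets of $j$ blocks containing a given block is at most $C_2^j$, with $C_2=C_2(d)$. Choose $k_0(d)$ so large that a given block lies in a $*$-connected set of $j$ bad blocks with probability at most $e^{-j}$. The same bound holds for large $n$ when $\lambda\to\infty$. W.o.p., all bad $*$-clusters then have fewer than $\log^2n$ blocks, and hence diameter $o(b)$.

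For a bad cluster $K$, let $\overline K$ be the complement of the infinite nearest-neighbour component of $\mathbb Z^d\setminus K$. It also has diameter $o(b)$. Call a block *exterior* if it belongs to no $\overline K$. Exterior blocks are good.

By (P3), $\partial K$ is a connected set of good blocks. For any other bad cluster $K'$, it therefore lies either entirely outside or entirely inside $\overline{K'}$. In the latter case $\overline K\subsetneq\overline{K'}$, because every path from $\overline K$ to infinity passes through $\partial K$. There are finitely many bad clusters. Thus each non-exterior block lies in some $\overline K$ for which $\partial K$ consists of exterior blocks. This has two consequences.

- Every curve of diameter at least $b/2$ meets an exterior block. The blocks it meets are nearest-neighbour connected, and they can leave $\overline K$ only through $\partial K$.
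- Exterior blocks at distance $O(b)$ are joined by exterior blocks inside a ball of radius $O(b)$. To see this, take a shortest lattice path and replace its passage through each such $\overline K$ by a detour in $\partial K$.

A core vertex starts a path of diameter at least $b/2$ within distance $2b$ of it. By the first consequence and properties 1 and 2, the vertex is connected within distance $3b$ to the points of an exterior block. The second consequence and property 1 now connect any two core vertices at distance at most $3b$ inside a ball of radius $O(b)$.

Finally, every ball of radius $b$ centred in $2Q$ contains an exterior block. Its points are connected to those of another exterior block at distance between $2b$ and $O(b)$, so they are core vertices. This proves (R2). ∎

At constant degree, some sample points lie outside the largest component, and these may include labelled points. A nearest-point rule deals with them.

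**Corollary 1.** Under Assumption 1, fix a finite nonempty labelled set $\Gamma\subset\mathbb T^d$, and let $u$ be the AMLE of its labels in $(\mathbb T^d,d_\rho)$. Move each label to the nearest vertex of $V_n$ and compute the lex-minimiser. At any $x\in\mathbb T^d$, predict the value at the vertex of $V_n$ nearest to $x$. W.o.p., this predictor $\hat u_n$ satisfies

$$\sup_{\mathbb T^d}|\hat u_n-u|\lesssim n^{-\gamma/d}.$$

*Proof.* Extend the labels to a Lipschitz function $g$ on $\mathbb T^d$. By Proposition 2, each move covers a distance $\lesssim1/N$. For large $n$, the moved labels thus occupy distinct vertices and differ from $g$ there by $\lesssim1/N$. This changes the lex-minimiser by $\lesssim1/N$. Now apply Theorem 2 and the Lipschitz continuity of $u$. ∎

The threshold in case (R) cannot be lowered. For constant $\lambda<\lambda_c$, cluster sizes have exponential tails (Penrose, 2003, Chapter 10). With probability tending to one, all components then have $O(\log n)$ vertices, so finitely many labels reach a vanishing fraction of the sample.

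## 6 Discussion

**The Limit.** A fixed number of neighbours suffices for Lipschitz learning. The profile $\psi$ and the value of $k$ do not affect the limit, because at large scales they only multiply distances by a constant. The limit is determined by how lengths scale. Euclidean lengths give a metric that ignores the density, while unweighted and self-tuning nearest-neighbour graphs give the metric $\rho^{1/d}|dx|$.

**Shortcomings.** We do not claim that the exponents $1/5$ and $1/6$ are optimal. They rest on a square-root bound for first-passage fluctuations, which is not expected to be sharp. Our $k_0(d)$ is much larger than the values used in practice, and reaching the percolation threshold of nearest-neighbour graphs would require Proposition 1 in that range. The radius model is treated only for uniform data, and the probabilistic argument does not cover curved manifolds or domains with an unlabelled boundary. Theorem 1 holds on every compact geodesic space, so these extensions need only an analogue of Proposition 2.
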